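\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}

\begin{document}
\parindent=0pt
\parskip=6pt

\title{Two-player search for a moving target with Markovian turns: proportional shares or PSPACE-hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players race to find a hidden object that follows a finite Markov chain. One of them searches at each period. When he is drawn with fixed probabilities, greedy play is known to be optimal, and each player's winning probability is his share of the turns. We let the turns follow any publicly observed finite irreducible Markov chain with rational transitions, independent of the object and of the searches. Our main result is a dichotomy, decided by an explicit condition on this chain. If the condition holds, the value is the share of the turns whenever the turns start in a steady state, and from any start it can be approximated within any fixed error in polynomial time. If the condition fails, approximating the value within some fixed error is PSPACE-complete. It fails for every non-constant periodic sequence of turn probabilities. We also show that greedy play always secures half of a player's value. With alternating turns, no polynomial-time strategy secures a larger fixed fraction unless $\mathrm{P}=\mathrm{NP}$, or, for randomized strategies, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.\medskip

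\noindent{\bf Keywords:} Search game; Moving target; Greedy strategy; Turn order; Computational complexity.
\end{abstract}

\section{Introduction}

Duvocelle, Flesch, Shi and Vermeulen \cite{DFSV} study a race to find a moving object in which the active player is drawn at every period with the same probabilities. They prove that the subgame perfect equilibria are the greedy profiles, and that each player then wins with probability equal to his share of the turns. They note that their argument fails when these probabilities depend on the period, and they leave history-dependent probabilities as a challenge.

We take up these questions for two players with perfect detection. The turns follow a publicly observed finite irreducible Markov chain with rational transitions, which is unaffected by the object and by the searches. This covers periodic probabilities, strict alternation, and irreducible finite-memory rules that depend on who was active in the past.

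The main result, Theorem \ref{main}, divides these turn orders into two classes by a condition that we call \emph{balance}, which can be checked in polynomial time. For a balanced order the share formula of \cite{DFSV} survives in steady state, and the value can be approximated within any fixed error in polynomial time. For every other order, approximating the value within a sufficiently small fixed error is PSPACE-complete.

Similar rules can lie on opposite sides. Toss a fair coin for each turn, but overrule it when it would give
\begin{enumerate}
\item[(A)] two consecutive turns to player 1, or
\item[(B)] three consecutive turns to either player, or
\item[(C)] three consecutive turns to player 1.
\end{enumerate}
Rules (A) and (B) are balanced, whereas rule (C) makes the game PSPACE-complete. So does any non-constant periodic bias of the coin, however small.

Our second result identifies what remains of the optimality of greedy play. Under every turn order of our model, a greedy strategy secures half of the player's value (Theorem \ref{value}). Under alternation, no polynomial-time strategy secures a larger fixed fraction, assuming $\mathrm P\ne\mathrm{NP}$ for deterministic strategies and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ for randomized ones (Theorem \ref{half}).

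Sections \ref{lit}--\ref{example} contain the literature, the model and an example. Section \ref{greedy} treats the value and greedy strategies, and Section \ref{dich} proves the dichotomy. Section \ref{ext} discusses variations, and Section \ref{concl} concludes.

\subsection{Related literature}\label{lit}

Search by one agent for a Markovian target goes back to Pollock \cite{Pollock}. For two states, threshold rules were shown to be optimal in many cases in \cite{MJ}, and in general by Li \cite{Li}. With constraints on the searcher's path the problem is NP-hard \cite{TW}. Races between searchers were studied by Nakai \cite{Nakai}; see \cite{AB} for recent work and references.

Besides \cite{DFSV}, the closest paper is that of Duvocelle, Flesch, Staudigl and Vermeulen \cite{DFStV}. For alternating turns they prove that the value exists, study its regularity, and show that finite truncations approximate it. Theorem \ref{value} extends existence to all our turn orders, with a horizon that does not depend on the object's transition matrix. We are not aware of earlier complexity classifications for either game.

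A contrast between random and alternating turns is known for Hex, which becomes tractable by sampling under fair coin tosses \cite{PSSW} and is PSPACE-complete under alternation \cite{Reisch}. Partially observed control is PSPACE-hard over a finite horizon \cite{PT}, and its undiscounted values cannot in general be approximated by any algorithm \cite{MHC}. Those reductions use controlled transitions. Our players cannot steer the object.

We borrow several tools. The factor $1/2$ is analogous to the greedy bound for submodular maximization \cite{FNW}, which is computationally optimal for online welfare maximization \cite{KPV}. There the benchmark knows the future input, whereas here it is the value of a fully known game. Theorem \ref{half} uses Selman's selector argument \cite{Selman} and the minimax construction of hard distributions \cite{LY,Imp}. Balance involves a signed version of lumpability \cite{KS}. Finally, we use the following result.

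\textbf{The debate theorem} (Condon, Feigenbaum, Lund and Shor \cite{CFLS}, in its gap form for MAX Q3SAT). \emph{There is a rational $\alpha\in(0,1)$ for which the following promise problem is PSPACE-hard. Given a quantified 3CNF formula, whose variables are set in order by an existential and a universal player, decide whether the former can ensure that all clauses are satisfied, or the latter can ensure that at least a fraction $\alpha$ of them are violated.}

\subsection{The Model}

\textbf{The turn order.} Let $(Z_t)_{t\ge0}$ be an irreducible Markov chain on a finite set $\cZ$, with rational transition matrix $Q$ and initial state $z_0$. Let $\iota:\cZ\to\{1,2\}$ be onto. At period $t\geq1$ both players observe $Z_t$, and player $\iota(Z_t)$ is active.

Let $\mu$ be the stationary distribution. The \emph{shares} are $q=q_1=\mu(\iota=1)$ and $q_2=1-q$, and we put $\underline q=\min(q_1,q_2)$. For a cyclic class $C$ of $Q$, we call $\mu_C=\mu(\cdot\mid C)$ a \emph{steady state}. As $k$ grows, the distance between $Q^k(z,\cdot)$ and the steady state of the class reached after $k$ steps tends to 0. We fix $d$ such that, from every $z$, each given player is active within $d$ periods with probability at least $1/2$.

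\textbf{The game.} Independently of $(Z_t)$, an unobserved object moves on $S=\{1,\dots,n\}$ with known initial distribution $\pi$ and transition matrix $P$. The active player publicly searches one state, and wins if the object is there. A strategy assigns a possibly random search to every history of turn states and unsuccessful searches. Each player maximizes his winning probability $u_i$.

\textbf{Masses.} For $x\in\R^S_+$ let $|x|=\sum_sx(s)$. Let $x^s$ be obtained by setting coordinate $s$ of $x$ to zero and then multiplying by $P$. Thus
\[x^s\le xP,\qquad |x|=x(s)+|x^s|.\]
We let the strategies generate an infinite sequence of searches $s_1,s_2,\dots$, as if all of them failed. This sequence is independent of the object's path. Put $x_1=\pi$ and $x_{t+1}=x_t^{s_t}$. We say that the active player \emph{collects} the mass $x_t(s_t)$. Then $u_i$ is the expected total mass collected by player $i$, a definition that makes sense for any $x_1\in\R^S_+$. A strategy is \emph{greedy} if it always searches a state that maximizes $x_t(s)$.

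\textbf{Computation.} The turn order is fixed, and the input is a rational pair $(\pi,P)$. A \emph{polynomial-time strategy} is an algorithm that receives $(\pi,P)$ and the history, and returns a search in time polynomial in their length.

\subsection{An illustrative example}\label{example}

The object starts in state $a$ with probability $\frac12+c$ and in state $b$ with probability $\frac12-c$, where $c>0$ is small. State $b$ is absorbing. From $a$ the object moves to one of $N$ further states, chosen uniformly, and then returns to $a$.

\textbf{Case 1.} Turns are decided by a fair coin. By \cite{DFSV}, greedy play is optimal and each player wins with probability $\frac12$.

\textbf{Case 2.} The players alternate, and player 1 begins. If he is greedy, he searches $a$, his opponent searches $b$, and he wins with probability $\frac12+c$. If he searches $b$ at period 1 and $a$ at period 3, he wins with probability at least $1-1/N$.

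So greedy play can lose nearly half of the value, by collecting mass that was safe anyway. We will see that it never loses more, and that recognizing safe mass is hard.

\section{Greedy strategies and the value}\label{greedy}

Let $L^i_T(x,z)$ be the value of the finite zero-sum game, started at $x_1=x$ and $Z_0=z$, whose payoff is the mass that player $i$ collects in $T$ periods. It increases with $T$ to a limit $L^i(x,z)$. Put $V^i(x,z)=|x|-L^{3-i}(x,z)$, so that $L^i\le V^i$. Backward induction for $L_T^{3-i}$ and passage to the limit give
\begin{equation}\label{bell}
V^i(x,z)=\sum_{\iota(z')=i}Q(z,z')\max_s\big[x(s)+V^i(x^s,z')\big]+\sum_{\iota(z')\ne i}Q(z,z')\min_sV^i(x^s,z').
\end{equation}
For fixed strategies, payoffs are linear in $x$ with coefficients in $[0,1]$. Hence
\begin{equation}\label{lip}
0\le V^i(x,z)-V^i(y,z)\le|x|-|y|\qquad\text{whenever }0\le y\le x.
\end{equation}

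For $\theta\in(0,1]$, a \emph{$\theta$-strategy} of player $i$ is the following. At each turn he selects a state $s^*$ attaining the maximum in \eqref{bell}. If $x(s^*)>\theta\max_sx(s)$, he searches $s^*$. Otherwise he makes a greedy search. The 1-strategies are exactly the greedy strategies.

\begin{prop}\label{theta}
Suppose that player $i$ uses a $\theta$-strategy, and let $Y_t$ be the mass he collects in periods $1,\dots,t$. Whatever his opponent does, $(1+\theta)Y_t+V^i(x_{t+1},Z_t)$ is a submartingale, and
\[\E|x_{dk+1}|\le\Big(1-\frac{\theta}{2n}\Big)^k|x_1|\qquad\text{for all }k.\]
\end{prop}

\textsc{Proof.} For every $s$, two applications of \eqref{lip} give
\[V^i(x^{s^*},z')\le V^i(xP,z')\le x(s)+V^i(x^s,z').\]
If the strategy replaces $s^*$ by a greedy search $s$, then $x(s^*)\le\theta x(s)$. So in both cases his search $s$ satisfies
\[(1+\theta)x(s)+V^i(x^s,z')\ge x(s^*)+V^i(x^{s^*},z').\]
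With \eqref{bell}, this proves the first claim. Each of his turns removes at least a fraction $\theta/n$ of the remaining mass, which proves the second. \qed

\begin{theorem}\label{value}
We have $L^i=V^i$, and hence $V^1(x,z)+V^2(x,z)=|x|$. Moreover:
\begin{enumerate}
\item[(a)] For $\veps\in(0,1)$, player $i$ can guarantee to win with probability at least $V^i(\pi,z_0)-\veps$ within the first $T=d\lceil(4n/\veps)\ln(2/\veps)\rceil$ periods.
\item[(b)] Every greedy strategy of player $i$ guarantees at least $\frac12V^i(\pi,z_0)$.
\end{enumerate}
\end{theorem}

\textsc{Proof.} Proposition \ref{theta} gives $(1+\theta)\E Y_T+\E|x_{T+1}|\ge V^i(x_1,Z_0)$. Letting $T\to\infty$ and then $\theta\to0$ yields $L^i\ge V^i$. For (a) take $\theta=\veps/2$. For (b) take $\theta=1$ and let $T\to\infty$. \qed

We call $v=V^1(\pi,z_0)$ the \emph{value}. By (a), $\veps$-equilibria exist for all $\veps>0$, and their payoffs are within $\veps$ of $(v,1-v)$.

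\textbf{Arenas.} Our hard games are built from the following finite games. An \emph{arena} is a finite set of \emph{spots}, each with a \emph{date} in $\{1,\dots,T\}$ and a nonnegative initial mass. Some spots are \emph{final}, and a final spot is the only spot of its date. Every other spot has a probability distribution over spots of later dates.

At period $t$ the active player must search one spot of date $t$, if there is any, and he collects its mass. The other spots of that date forward their mass according to their distributions. All mass is collected by period $T$, so the game has constant sum. Let $w(z)$ be its value for player 1 when $Z_0=z$.

An arena of total mass 1 gives a search game $G_N$ as follows. The object draws a route through the spots from the initial masses and the forwarding distributions, and visits each spot of the route at its date. At a period $t$ at which it is still on its way to spot $a$, it occupies a \emph{hiding state} $(a,t,k)$, with $k$ uniform in $\{1,\dots,N\}$. After a final spot it enters an absorbing state. This is a time-homogeneous Markov chain.

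Every play of $G_N$ has a \emph{shadow} play in the arena. At each date that has spots, a search of anything other than one of these spots is replaced by a fixed default spot of that date.

\begin{lemma}\label{shadow}
Suppose that in $G_N$ a player searches a spot of the current date whenever he is active and there is one. Then his winning probability is at least his expected payoff in the shadow play minus $T/N$. Consequently $|v-w(z_0)|\le T/N$.
\end{lemma}

\textsc{Proof.} Fix the turns and the searches, and consider a route that the player catches in the shadow play. He makes the same search in $G_N$, so he wins unless his opponent finds the object earlier. This cannot happen at a spot, since that search would also occur in the shadow play. So it happens at a hiding state, which has probability at most $1/N$ per period. For the last claim, let either player follow an optimal arena strategy along the shadow play. \qed

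A strategy of player 1 \emph{secures the fraction $c$} if $u_1\ge cv$ for every input and every opposing strategy.

\begin{theorem}\label{half}
Let the players alternate, with player 1 first, and let $\veps>0$. If a deterministic polynomial-time strategy secures the fraction $\frac12+\veps$, then $\mathrm P=\mathrm{NP}$. If a randomized one does, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{theorem}

\textsc{Proof.} We may take $\veps\le\frac12$ rational. Put $\eta=\veps/4$. For $m\ge2$, let $\cF_m$ be the set of formulas on $3m$ variables with $m$ clauses of three literals each, repetitions allowed.

\textsc{Step 1.} We construct a \emph{lock} for each $\varphi\in\cF_m$.

All its dates belong to player 2. The first date has two spots, the \emph{door} and the \emph{alarm}. Next, each variable has a date with one spot for each of its two literals. Finally, each clause has three dates and four \emph{lanes}. A lane is a chain of three spots, one at each of these dates.

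Three lanes correspond to the literals of the clause, and each is fed one unit of mass by the spot of its literal. The fourth is fed one unit by the alarm. The literal spots and the alarm start with exactly the mass needed for this, $4m$ in total, which we call the \emph{lock mass}. All lanes, and all literal spots that feed no lane, lead to a common final spot $\Omega$. Its date is the last one and belongs to player 1.

Call a literal true if its spot is searched. Player 2 can empty three lanes of a clause, but not four. Therefore:
\begin{itemize}
\item If he searches the alarm, he can collect all the lock mass.
\item If $\varphi$ is satisfiable, he can search the door and still collect all the lock mass.
\item If $\varphi$ is unsatisfiable and he searches the door, at least one unit reaches $\Omega$.
\end{itemize}

\textsc{Step 2.} A strategy that secures $\frac12+\veps$ must often identify a satisfiable formula.

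\textsc{Proof of Step 2.} Take formulas $\varphi_{\ell,k}\in\cF_m$, for $\ell\le L$ and $k\le K$. The arena has $L$ successive rounds and a \emph{prize} of mass 1. Round $\ell$ begins at a date of player 1 (date 1 if $\ell=1$), at which the remaining prize $p_\ell$ is spread evenly over $K$ spots. The $k$-th spot leads to the door of a lock for $\varphi_{\ell,k}$. The $K$ locks are played one after another. Their doors forward evenly to the $K$ spots of the next round, or to $\Omega$ after round $L$. The total mass is $M=1+4mKL$. We normalize it and form $G_N$ with $N=\lceil TM/\eta\rceil$.

Suppose that each round $\ell$ has exactly one satisfiable formula, with index $k_\ell$. By always searching spot $k_\ell$, player 1 collects at least 1 in the arena. Indeed, either he gets the whole prize, or player 2 searches the door of an unsatisfiable formula. By Lemma \ref{shadow}, $Mv\ge1-\eta$.

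Now let player 2 search door $k_\ell$ in round $\ell$, search the alarms of the other locks, and collect all lock mass. These searches do not depend on those of player 1. Let $H_\ell$ be the event that player 1 searches spot $k_\ell$ in the shadow play. In round $\ell$, player 1 collects $p_\ell/K$ of the prize, and so does player 2 unless $H_\ell$ occurs. Player 1 also gets the remainder $p_{L+1}$. So his shadow payoff is $(1+X)/2$, where
\[X=p_{L+1}+\sum_{\ell=1}^L\one_{H_\ell}\frac{p_\ell}K,\qquad p_\ell\le(1-1/K)^{\ell-1}.\]
Lemma \ref{shadow}, applied to player 2, gives $Mu_1\le(1+\E X)/2+\eta$. On the other hand, $Mu_1\ge(\frac12+4\eta)(1-\eta)\ge\frac12+3\eta$. Hence
\begin{equation}\label{X}
\E X\ge4\eta.
\end{equation}

\textsc{Step 3.} The deterministic case.

Take $K=2$ and $L=1$. Then $X=0$ unless $H_1$ occurs. By \eqref{X}, given two formulas of which exactly one is satisfiable, the first search identifies that one. Given any formula $\varphi$ and a variable $y$, apply this to $\varphi\wedge(y\vee y\vee y)$ and $\varphi\wedge(\neg y\vee\neg y\vee\neg y)$. If $\varphi$ is satisfiable, so is the selected formula. Repeating this for all variables produces a satisfying assignment whenever one exists. Thus $\mathrm P=\mathrm{NP}$.

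\textsc{Step 4.} The randomized case.

Fix $K\ge1/\eta$ and $L$ with $(1-1/K)^L\le\eta$. Let $b(m)$ be a polynomial bound on the size of a circuit that builds $G_N$ from the formulas and simulates the strategy for $T$ periods against a given list of searches, with given random bits.

Consider the finite zero-sum game in which one side picks a Boolean circuit $g$ of size at most $b(m)$, and the other picks a satisfiable $\varphi\in\cF_m$ and an unsatisfiable $\psi\in\cF_m$. The payoff is $g(\varphi)-g(\psi)$. We claim that its value exceeds $\eta$.

Otherwise, by the minimax theorem, there are distributions $D_1$ on satisfiable and $D_0$ on unsatisfiable formulas with $\E_{D_1}g\le\E_{D_0}g+\eta$ for all these circuits. Independently in each round, draw $k_\ell$ uniformly, draw $\varphi_{\ell,k_\ell}$ from $D_1$, and draw the other formulas independently from $D_0$.

Fix $\ell$. Let $g_k$ be the random circuit that puts its input in position $(\ell,k)$, fills the rest of round $\ell$ from $D_0$, and fills the other rounds as just described. It simulates the play up to the first search of round $\ell$, and outputs 1 if the shadow of that search is spot $k$. The other formulas, the random bits and the earlier searches of player 2 do not depend on the input, so they can be hard-wired. Thus $g_k$ is a mixture of circuits of size at most $b(m)$.

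When the input has law $D_0$, the simulated play has the same law for every $k$. So $\sum_k\E_{D_0}g_k=1$, and
\[\Pr(H_\ell)=\frac1K\sum_k\E_{D_1}g_k\le\frac1K+\eta\le2\eta.\]
Averaged over the instances, $\E X\le3\eta$, contradicting \eqref{X}. This proves the claim.

Hence some mixture of circuits accepts every satisfiable formula with probability at least $\eta$ higher than every unsatisfiable one. By Hoeffding's inequality and a union bound, a threshold vote among $O(\eta^{-2}\log|\cF_m|)$ of these circuits decides satisfiability on all of $\cF_m$. This holds for every $m$, so $\mathrm{NP}\subseteq\mathrm{P/poly}$. \qed

\section{Balanced turn orders and the dichotomy}\label{dich}

Put $h(z)=1-q$ if $\iota(z)=1$, and $h(z)=-q$ if $\iota(z)=2$. Define the signed matrix
\[R(z,z')=Q(z,z')\,h(z')/h(z).\]
The turn order is \emph{balanced} if $\cZ$ has a partition such that
\begin{enumerate}
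\item[(B1)] for all blocks $B,B'$, the sum $\sum_{z'\in B'}R(z,z')$ is the same for all $z\in B$;
\item[(B2)] for every block $B$ and cyclic class $C$, we have $\sum_{z\in B\cap C}\mu(z)h(z)=0$.
\end{enumerate}
Condition (B2) says that player 1 has share $q$ within each nonempty $B\cap C$.

To test balance, start with one block and split blocks according to the sums in (B1) until (B1) holds. By induction, every partition satisfying (B1) refines the result. Since (B2) is preserved when blocks are merged, it suffices to check (B2) on this one partition. The test takes polynomial time.

\begin{prop}\label{bal}
The following are equivalent.
\begin{enumerate}
\item[(a)] The turn order is balanced.
\item[(b)] $\sum_z\mu_C(z)V^1(x,z)=q|x|$ for all $S$, $P$, $x$ and $C$.
\item[(c)] $\sum_z\mu_C(z)w(z)=q$ for every arena of mass 1 and every $C$.
\end{enumerate}
\end{prop}

\textsc{Proof.} Lemma \ref{shadow} with $N\to\infty$ shows that (b) implies (c).

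\textsc{Step 1.} (a) implies (b).

\textsc{Proof of Step 1.} Stop the game after $T$ periods and give player 1 the fraction $q$ of the remaining mass. The value of this game lies between $L^1_T$ and $|x|-L^2_T$, so it tends to $V^1$. Write it as $q|x|+h(z)F_T(x,z)$, with $F_0=0$. If the next turn state is $z'$, searching $s$ is worth
\[q|x|+h(z')\big[x(s)+F_{T-1}(x^s,z')\big]\]
to player 1. As $h$ is positive at his turns and negative at those of his opponent, both players maximize the bracket. Thus
\begin{equation}\label{F}
F_T(x,z)=\sum_{z'}R(z,z')\max_s\big[x(s)+F_{T-1}(x^s,z')\big].
\end{equation}
By (B1) and induction, $F_T(x,\cdot)$ is constant on blocks. By (B2), $\sum_z\mu_C(z)h(z)F_T(x,z)=0$. Now let $T\to\infty$.

For the remaining implication assume (c). Define sets of functions on $\cZ$ as follows. Let $\cK_0=\{0\}$, and let $\cK_T$ consist of the pointwise maxima of finitely many functions $r+R\phi$, with $r\in\R$ and $\phi\in\cK_{T-1}$. Put $\cK=\bigcup_T\cK_T$. Call $\phi$ \emph{null} if $\sum_{z\in C}\mu(z)h(z)\phi(z)=0$ for all $C$.

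\textsc{Step 2.} Every $\phi\in\cK$ is null.

\textsc{Proof of Step 2.} Applying (c) to an arena with one spot gives $\mu_C(\iota=1)=q$ for every $C$. Hence (c) extends to arenas with an \emph{exit}, at which mass is divided between the players in the ratio $q_1:q_2$. Indeed, replace the exit by a final spot and let its date tend to infinity.

Unfold $\phi\in\cK_T$, $T\ge1$, into a finite tree of depth $T$. The root carries $\phi$, the leaves carry 0, and each inner node $p$ carries
\[\phi_p=\max_{y\text{ child of }p}\,[r(y)+R\phi_y].\]
Let $K$ be the number of nodes. Put $f_1=1/(12K^2)$ and $f_{t+1}=\underline qf_t/(9K^2)$. Choose $\eta>0$ with $\eta|r(y)|\le f_T/8$ for all $y$.

Make each node of depth $t\ge1$ a spot of date $t$. It forwards the fraction $f_{t+1}$ of its mass to each node of depth $t+1$ that is \emph{not} its child, and the rest to the exit. Choose the initial masses, depth by depth, so that $y$ holds exactly $1+\eta r(y)$ if the earlier searches were its ancestors. By induction on $t$, in every play the inflow to a spot of date $t$ is at most $2Kf_t$. Its initial mass is therefore positive, and its mass at its date is within $3Kf_t$ of 1. In particular that mass is at most 2, which continues the induction.

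Suppose that the searches so far form the path to a node $p$ of depth $t-1$, and let $y$ be a node of depth $t$ with parent $p'\ne p$. Compared with the play along the path to $p'$, the spot $y$ loses its inflow from $p$. Each other source has a mass that differs by at most $6Kf_{t-1}$. So the inflow to $y$ is smaller by at least
\[f_t(1-6K^2f_{t-1})\ge f_t/2.\]
Hence $y$ holds at least $f_t/4$ less than any child of $p$.

Define the \emph{surplus} of player $i$ as his payoff minus $q_i$ times the total mass. Mass sent to the exit yields no surplus. Searching $y$ instead of a child of $p$ lowers the active player's immediate surplus by at least $\underline qf_t/4$. It changes the masses of the next date by at most $2K^2f_{t+1}$ in total. For fixed strategies, future surplus is linear in these masses with coefficients in $[-1,1]$. Since $2K^2f_{t+1}<\underline qf_t/4$, he searches a child of $p$.

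Optimal play therefore descends the tree. The computation that gave \eqref{F} shows that the surplus of player 1 is $h(z)(R\Phi)(z)$, where
\[\Phi=\one+R\one+\dots+R^{T-1}\one+\eta\phi.\]
If $C'$ is the class that follows $C$, then
\[\sum_{z\in C}\mu(z)h(z)(R\Phi)(z)=\sum_{z'\in C'}\mu(z')h(z')\Phi(z').\]
So (c) implies that $\Phi$ is null. The same construction with all $r(y)=0$ shows that $\Phi-\eta\phi$ is null. Hence $\phi$ is null.

\textsc{Step 3.} (c) implies (a).

\textsc{Proof of Step 3.} By induction, the sets $\cK_T$ increase with $T$ and are closed under sums, nonnegative multiples and maxima. Also, $\cK$ contains the constants, and $R\cK\subseteq\cK$. So $\cK-\cK$ is an $R$-invariant vector space containing the constants. It is closed under maxima, because
\[\max(\phi-\psi,\phi'-\psi')=\max(\phi+\psi',\phi'+\psi)-(\psi+\psi').\]
Put two states in the same block if no function in this space separates them. For blocks $B\ne B'$, the space contains a nonnegative function equal to 1 on $B$ and to 0 on $B'$. Taking minima, it contains $\one_B$. Now $R$-invariance gives (B1), and Step 2 gives (B2). \qed

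For $\veps>0$, let $\veps$-\textsc{Value} be the following promise problem: given $(\pi,P)$ and a rational $b$, decide whether $v\ge b+\veps$ or $v\le b-\veps$.

\begin{theorem}\label{main}
Fix a turn order.
\begin{enumerate}
\item[(a)] If it is balanced, then for each fixed $\veps>0$ the value can be computed within $\veps$ in polynomial time.
\item[(b)] If it is not balanced, there is $\veps_0>0$ such that $\veps$-\textsc{Value} is PSPACE-complete for each fixed $\veps\in(0,\veps_0]$.
\end{enumerate}
\end{theorem}

\textsc{Proof.} By Theorem \ref{value}(a), $L^1_T(\pi,z_0)$ approximates $v$ for a horizon $T$ that is polynomial in $n$ and $1/\veps$. Depth-first backward induction computes it exactly in polynomial space. Step 1 proves (a), and Steps 2--4 prove hardness.

\textsc{Step 1.} Under balance, a game of bounded depth approximates the value.

\textsc{Proof of Step 1.} Take a rational $\veps\le\underline q/2$. Choose $K$ such that, for all $z$ and $k\ge K$, the law $Q^k(z,\cdot)$ is within $\veps$ of a steady state in total variation. Put $\eta=\veps/K$. Call $x$ \emph{thin} if all coordinates of $x,xP,\dots,xP^{K-1}$ are at most $\eta$.

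From a thin $x$ with $|x|\le1$, at most $\veps$ is collected in the next $K$ periods. By \eqref{bell} and \eqref{lip}, $V^i(x,z)$ is then within $\veps$ of $\sum_{z'}Q^K(z,z')V^i(xP^K,z')$. Proposition \ref{bal} gives
\begin{equation}\label{thin}
\big|V^i(x,z)-q_i|x|\big|\le2\veps.
\end{equation}

Let player $i$ use an $\veps$-strategy, and divide time into windows of $2K$ periods. Consider a window starting at period $t$. If $x_tP^K$ is thin, then so is $x_{t+K}\le x_tP^K$. Otherwise some coordinate of $x_tP^k$ exceeds $\eta$, for some $K\le k<2K$. By (B2), player $i$ is active at period $t+k$ with conditional probability at least $\underline q/2$. In that event, either $\eta/2$ has already been collected in the window, or he now collects at least $\veps\eta/2$.

So each window of the second kind removes expected mass at least $\underline q\veps\eta/4$, and the expected number of such windows is at most $4/(\underline q\veps\eta)$. With $J=\lceil4/(\underline q\veps^2\eta)\rceil$, a thin vector appears in the first $J$ windows with probability at least $1-\veps$.

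Stop the game at the first thin vector, or after $2KJ$ periods, and divide the remaining mass in the ratio $q_1:q_2$. By Proposition \ref{theta}, optional stopping and \eqref{thin}, each player $i$ can guarantee $V^i(\pi,z_0)-4\veps$ in this constant-sum game. Its value is therefore within $4\veps$ of $v$. Its depth does not depend on the input, so backward induction solves it in polynomial time.

\textsc{Step 2.} Without balance, exits with a whole interval of prices can be simulated.

\textsc{Proof of Step 2.} By Proposition \ref{bal}, some arena of mass 1 has a steady-state value different from $q$. By continuity we may take its data rational. The steady-state values of a one-spot arena average to $q$. Hence there are rational arenas $\cA^-,\cA^+$ and classes $C^-,C^+$ with different steady-state values, which we write as $\rho-\delta$ and $\rho+\delta$. These numbers are rational, and $0<\delta\le\min(\rho,1-\rho)$.

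In a \emph{priced arena}, spots may also forward mass to exits with rational prices $\lambda\in[\rho-\delta,\rho+\delta]$. Mass reaching such an exit is divided in the ratio $\lambda:1-\lambda$.

To simulate the exits, append copies of $\cA^-$ and $\cA^+$ in disjoint ranges of dates. Start the copy of $\cA^\pm$ just after a period at which the turn state lies in $C^\pm$. Split each exiting mass between the initial distributions of the two copies, in the proportions that average $\rho-\delta$ and $\rho+\delta$ to its price. The copies do not interact, so their values add, and each value is proportional to the mass received. As the delay before the copies grows, their values per unit mass tend to $\rho\pm\delta$, uniformly over the preceding history. So a constant delay simulates any priced arena of mass 1 within any prescribed constant error.

We also need an accounting identity. Let the \emph{price} $\lambda(a)$ of a spot be the average price of the spots and exits to which it forwards. Our priced arena will have no final spots, so this is well defined. Forwarding preserves the sum of mass times price. Hence player 1 receives a constant, namely the initial value of that sum, plus the term
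\begin{equation}\label{gain}
(\text{mass of }a)\cdot\big(\one_{\iota(Z_t)=1}-\lambda(a)\big)
\end{equation}
for each period $t$, where $a$ is the spot searched.

\textsc{Step 3.} We encode a quantified formula as a priced arena.

Take an instance of the debate theorem with $m$ clauses. Regard each clause as a function of exactly three distinct variables, adding dummy variables if necessary, and discard unused variables. Let variable $j$ belong to $m_j$ clauses, so that $\sum_jm_j=3m$. Define the constants
\[r=d\lceil\log_2(12/\alpha)\rceil,\qquad k=3r,\qquad W=4\cdot3^k.\]

\emph{Decision dates.} In the order of the quantifiers, each variable $j$ gets a segment of $r$ consecutive dates. Each of these dates has three spots, labelled $0$, $1$ and $\bot$, of initial mass $Wm_j$. Let $o_t$ be the label searched at date $t$. The \emph{recorded value} of $j$ is the first label other than $\bot$ searched in its segment, or 0 if there is none.

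\emph{Test dates.} Afterwards each clause $\gamma$ gets one date. Let $I_\gamma$ be the set of the $k$ decision dates of its variables. There is a spot $(\gamma,y)$, initially empty, for each $y\in\{0,1,\bot\}^{I_\gamma}$. Put $\chi_\gamma(y)=1$ if the values recorded by $y$ satisfy $\gamma$, and $\chi_\gamma(y)=0$ otherwise. The spot forwards everything to an exit of price $\rho-\delta\chi_\gamma(y)/(2k)$.

\emph{Connections.} The spot with label $e$ at decision date $t$ sends one unit to every $(\gamma,y)$ with $t\in I_\gamma$ and $y_t\ne e$. This uses $2\cdot3^{k-1}m_j$ units, one sixth of its mass. The rest goes to an exit, chosen to give the spot the following price:
\[\begin{array}{l|cc}
&\text{labels }0,1&\text{label }\bot\\\hline
\text{existential variable}&\rho-\delta/2&\rho+\delta/2\\
\text{universal variable}&\rho+\delta/2&\rho-\delta/2
\end{array}\]
The required exit price is within $\frac65(\frac\delta2+\frac\delta6)<\delta$ of $\rho$, so it is available. The arena has $O(m)$ spots and total mass $9rWm$.

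\textsc{Step 4.} The value of this arena decides the formula with a constant gap.

\textsc{Proof of Step 4.} At its date, the spot $(\gamma,y)$ holds
\[2k-|\{t\in I_\gamma:y_t\ne o_t\}|.\]
Test dates do not affect one another. At each of them it is optimal for either player to search $y=o|_{I_\gamma}$. Indeed, for player 1 this search makes \eqref{gain} at least $2k(1-\rho)$, whereas any other makes it at most $(2k-1)(1-\rho)+\delta$. For player 2 it makes \eqref{gain} at most $-2k\rho+\delta$, whereas any other makes it at least $-(2k-1)\rho$. Both comparisons follow from $\delta\le\min(\rho,1-\rho)$. The test therefore contributes
\[2k\big(\one_{\iota(Z_t)=1}-\rho\big)+\delta\chi_\gamma(o|_{I_\gamma}).\]

At a decision date, say that player 1 \emph{errs} if he searches a spot of the higher price, and that player 2 errs if he searches a spot of the lower price. By \eqref{gain}, an error in the segment of $j$ changes that period's term by $\delta Wm_j$, to the disadvantage of the player who makes it. Let $E_i$ be the sum of $m_j$ over the errors of player $i$. Let $\Sigma$ be the number of clauses satisfied by the recorded values. With optimal play in the tests, player 1 expects
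\[\beta+\delta\,\E[\Sigma-WE_1+WE_2].\]
Here $\beta$ does not depend on the strategies. It is computable in polynomial time from the probabilities $\Pr(\iota(Z_t)=1)$.

Let $A_i$ be the sum of $m_j$ over the segments in which player $i$ has no turn. By the choice of $r$, we have $\E A_i\le3m\cdot\alpha/12=\alpha m/4$.

Suppose that the existential player can satisfy all clauses. Let player 1 never err. For each existential variable he computes an \emph{intended} value from the winning strategy, using his earlier intended values and the recorded universal values. He searches that label at each of his turns in the segment. The recorded value can differ from the intended one only if he has no turn in the segment, or if player 2 errs in it. Hence $\Sigma\ge m-A_1-E_2$. As $W\ge1$, the value is at least
\[\beta+\delta m(1-\alpha/4).\]

Suppose instead that the universal player can violate $\alpha m$ clauses. The corresponding strategy of player 2 gives $E_2=0$ and $\Sigma\le(1-\alpha)m+A_2+E_1$. So the value is at most
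\[\beta+\delta m(1-3\alpha/4).\]

After normalization, the two bounds differ by $\Gamma=\delta\alpha/(18rW)$, which depends only on the turn order. Simulate the exits within $\Gamma/8$, and apply Lemma \ref{shadow} with $T/N\le\Gamma/8$. This produces, in polynomial time, a search game whose value lies at least $\Gamma/4$ above the midpoint of the bounds in the first case, and at least $\Gamma/4$ below it in the second. Thus (b) holds with $\veps_0=\Gamma/4$. \qed

We now apply the criterion to several kinds of turn order.

$\bullet$ \textbf{Periodic probabilities.} Let the turns be independent, with player 1 active at period $t$ with a periodic rational probability $q^{(t)}$. The turn state is the phase together with the active player, and the cyclic classes are the phases. Condition (B2) forces $q^{(t)}=q$ for all $t$. So every non-constant sequence, including alternation, falls under Theorem \ref{main}(b).

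$\bullet$ \textbf{Dependence on the last active player.} Let $\cZ=\{1,2\}$ and $\lambda=Q(1,1)-Q(2,1)$, and exclude alternation, so that $|\lambda|<1$. Then $Qh=\lambda h$, and the partition with one block shows balance. This covers rule (A). In the limit, \eqref{F} gives $V^1(x,z)=q|x|+h(z)F(x)$, with
\[F(x)=\lambda\max_s\,[x(s)+F(x^s)].\]
Both players thus rank searches as a lone searcher with discount factor $\lambda$ would, where $\lambda$ may be negative. The greedy rule of \cite{DFSV} is the case $\lambda=0$.

$\bullet$ \textbf{Symmetric orders.} Suppose that $Q$ is aperiodic and is preserved by a permutation of $\cZ$ that exchanges the players. This permutation preserves $\mu$ and $R$ and changes the sign of $h$. Its orbits therefore satisfy (B1) and (B2). This covers rule (B).

$\bullet$ \textbf{Rule (C).} There are three turn states: a turn of player 2, and a first or second consecutive turn of player 1. By (B2), every block must contain a state of each player, so there can be only one block. But the two states of player 1 have the same $h$ and different $Qh$, so (B1) fails.

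\section{Extensions \& Variations}\label{ext}

\subsection{Extensions that preserve the results}

$\bullet$ \textbf{Small oscillations.} Let $q^{(t)}\in[\frac14,\frac34]$ be periodic and rational, with oscillation $\Delta=\max_tq^{(t)}-\min_tq^{(t)}>0$. The proof of Proposition 1 in \cite{DFSV} places $v$ between these extremes, so $v$ is known within $\Delta$ without computation. In our reduction we may take $d=3$ and one-spot arenas $\cA^\pm$, with $\delta=\Delta/2$. Hence accuracy $c\Delta$ is PSPACE-hard, for an absolute constant $c>0$.

$\bullet$ \textbf{A single change of probabilities.} Fix distinct rationals $q',q''\in(0,1)$. Let player 1 be active, independently, with probability $q'$ up to a period $T^*$ given in unary, and with probability $q''$ afterwards. Theorem \ref{main}(b) still holds. Theorem \ref{value} only needs a time index, and in the reduction the exits are two final spots, dated $T^*$ and $T^*+1$.

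$\bullet$ \textbf{Other motions.} Theorem \ref{value} and the share formula for balanced orders hold for time-varying matrices $P_t$, again by adding a time index. The hardness results hold even if all entries of $P$ must be positive. Mixing $P$ with the uniform matrix, with a small weight $\xi$, adds at most $T\xi$ to the error in Lemma \ref{shadow}.

\subsection{Variations that need adjustment}

$\bullet$ \textbf{More players.} With finitely many players, merge the rivals of a given player into one. Our results then concern the winning probability that he can guarantee against all of them. They make no claim about equilibrium payoffs with three or more players.

$\bullet$ \textbf{Turns that depend on the searches.} Here Theorem \ref{value} can fail. Let the object be redrawn uniformly from $\{1,\dots,n-1\}$ at each period, with $n\ge4$. The players alternate as long as only the empty state $n$ is searched, and the first player to search elsewhere is never active again. Against an opponent who waits, a player wins with probability at most $1/(n-1)$. The two guarantees no longer add up to 1.

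$\bullet$ \textbf{Additive and multiplicative errors.} The games in Theorem \ref{half} have values of order $1/m$, so that theorem concerns ratios only. Theorem \ref{main}(b) gives a constant additive gap, which is very small and which we have not optimized.

\section{Conclusion}\label{concl}

For two players and an exogenous, public, finite irreducible Markov turn order with rational transitions, there are two possibilities. Either values are proportional to turns in steady state and can be approximated in polynomial time, or they are PSPACE-hard to approximate within a constant. Balance decides which case applies. In both cases greedy play secures half of the value, and under alternation this is the best polynomial-time ratio under the assumptions of Theorem \ref{half}. The best ratio for other turn orders, the largest additive error that remains hard, and the complexity of equilibria with three or more players remain open.

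\end{document}
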